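\documentclass[11pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\LL}{\mathcal L}
\newcommand{\HH}{\mathcal H}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\PP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\Omega}
\newcommand{\bo}{\bar\omega}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
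\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{The lifespan of linear elasticity in pure traction problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The variational derivation of classical linear elasticity for pure traction problems needs a compatibility condition on the load, which excludes compression. We study motions instead of minimizers. A smooth homogeneous three-dimensional body carries a smooth dead load of size $h$ with null resultant, and starts with strain $O(h)$ and spin $O(\sqrt h)$. We prove that every weak solution of nonlinear elastodynamics obeying the energy inequality is, to leading order and for all times $t=o(1/h)$, a rigid motion composed with a linear elastic response. Neither compatibility of the load nor convexity of the energy is assumed, and the time range is optimal in general. For equilibrated loads and no initial spin we find how long the classical theory, written in a fixed frame, gives the correct strain. Depending on the load, it does so for all $t=o(1/h)$, up to times of order $h^{-3/4}$, or, for generic data, up to times of order $h^{-1/2}|\log h|$. In the last two cases it fails through the term $\frac12W^2$ of the functional of Maddalena, Percivale and Tomarelli. The results also hold for approximate solutions, whose existence we prove.
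\end{abstract}

\maketitle
\tableofcontents
\begin{flushleft}
{\bf AMS Classification Numbers (2020):} 74B20, 74B05, 74H10, 35B25, 70E17.
\end{flushleft}

\section{Introduction}

We study the behavior as $h\to0_+$, on long time intervals, of the solutions of the pure traction problem
\begin{equation}\label{pde}
\ddot y=\dv D\W(\nabla y)+hg\quad\text{in }\om,\qquad D\W(\nabla y)\,\mathbf n=hf\quad\text{on }\partial\om .
\end{equation}
Here $\om\subset\R^3$ is the reference configuration of a homogeneous hyperelastic body of unit density, $\mathbf n$ is its outer normal, and $\W$ is a frame indifferent stored energy. We write $W_a$ for the skew-symmetric matrix with $W_ax=a\times x$, and set $\E(v)=\sym\nabla v$, $\mathcal V_0(G)=\frac12D^2\W(I)[G,G]$ and
\[
\LL(v)=\int_{\partial\om}f\cdot v+\int_\om g\cdot v,\qquad
\mathcal E(v)=\int_\om\mathcal V_0(\E(v))\,dx-\LL(v).
\]
The load is \emph{equilibrated} if $\LL$ vanishes on infinitesimal rigid displacements. Classical linear elasticity asserts that $v=(y-x)/h$ is then governed by the energy $\mathcal E$.

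In statics, with a Dirichlet condition, this was justified by Dal Maso, Negri and Percivale \cite{DNP}. For equilibrated tractions, Maddalena, Percivale and Tomarelli \cite{MPT1,MPT2} found a different variational limit,
\begin{equation}\label{F}
\F(v)=\min_{a\in\R^3}\int_\om\mathcal V_0\big(\E(v)-\tfrac12W_a^2\big)\,dx-\LL(v).
\end{equation}
Its behavior is decided by the symmetric matrix $B$ defined by
\begin{equation}\label{B}
a\cdot Ba=-\LL(W_a^2x).
\end{equation}
If $B>0$, which is their \emph{compatibility condition}, $\F$ and $\mathcal E$ have the same minimizers. If $B\ge0$ is singular, $\F$ has additional minimizers. If $B$ has a negative eigenvalue, as under uniform compression, $\F$ is unbounded below. It is suggested in \cite{MPT2} that linear elasticity should be trusted only for compatible loads, and that critical points of $\F$ might describe the other cases.

Maor and Mora \cite{MM} and Mainini and Percivale \cite{MP} later obtained the limit energy near the rotations which maximize $\LL(Rx)$. Mainini, Ognibene and Percivale \cite{MOP} recovered $\mathcal E$ by constraining the mean rotation. Smooth equilibria are the subject of the theory of Signorini and Stoppelli, see \cite{CMW}. These static results do not tell whether linear elasticity describes a free body to which an incompatible load is actually applied, nor for how long. Critical points of $\F$ cannot tell it either: under uniform compression there are none (Proposition \ref{crit}).

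\medskip
We answer these questions for smooth $\om$, $f$, $g$, under the assumptions on $\W$ of Section \ref{s2}. These allow $\W$ to blow up as $\det\nabla y\to0$ and include no convexity. Suppose that the load has null resultant, and that initially the strain and the nonrigid velocity are $O(h)$ and the spin is $O(\sqrt h)$, in the sense of \eqref{data}--\eqref{data2}. Theorem \ref{main} states that every weak solution of \eqref{pde} obeying the energy inequality has the form
\begin{equation}\label{form}
y(t)=R_h(t)\Big(x+h\big[\,S_h(t)+U_h(t)\bar r(t)+o(1)\,\big]\Big)\qquad\text{for }t=o(1/h),
\end{equation}
with an error which is small in $H^1$, uniformly in time. The rotation $R_h$ follows Euler's equations for the rigid body on the time scale $h^{-1/2}$. The field $S_h$ solves the static linear traction problem for the rotated load and the inertial forces of the rotation. The field $\bar r$ is a free linear vibration, and $U_h$ is an explicit rotation of each eigenspace, produced by the Coriolis force. So, in a frame which follows the body, linear elasticity needs no compatibility condition. The range $t=o(1/h)$ cannot be enlarged in general (Proposition \ref{sharp} and Example \ref{exsharp}).

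Compatibility decides instead the lifespan of the classical theory, which uses a fixed frame. Let the load be equilibrated, and let the body start within $O(h)$ of its reference position, without spin. Let $v_0$ be the static linear solution and $v_{\rm lin}$ the solution of linear elastodynamics. Define $b\in\R^3$ by $a\cdot b=\LL(a\times v_0)$. Theorem \ref{life} gives
\[
\E(v(t))=\E(v_{\rm lin}(t))+\tfrac12W^2_{\Theta_h(t)}+o(1),
\]
with an explicit vector $\Theta_h(t)$ and the following alternative.
\begin{itemize}
\item[(i)] If $B\ge0$ and $b\perp\ker B$, then $\Theta_h=0$ for all $t=o(1/h)$.
\item[(ii)] If $B\ge0$ and $b\not\perp\ker B$, then $\Theta_h$ becomes of order one at times of order $h^{-3/4}$.
\item[(iii)] If $B$ has a negative eigenvalue, then for generic data $\Theta_h$ becomes of order one at time $|\log h|/(2\kappa\sqrt h)$, with an explicit $\kappa>0$.
\end{itemize}
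Thus the gap term of \eqref{F} is seen along actual motions. In case (ii) the body vibrates about the additional minimizers of $\F$. It then drifts along the optimal rotations, with the static limit energy of \cite{MM,MP} as potential (Theorem \ref{drift}).

\medskip
Two difficulties have to be overcome. A tumbling body exchanges energy of order $h$ with the load, so the energy inequality bounds the strain only by $\sqrt h$. We show that all but $O(h^2)$ of this energy stays in the rigid motion. Moreover, the Coriolis force has relative size $\sqrt h$ and acts for times much longer than $h^{-1/2}$. We treat it by corrected test functions, one eigenspace at a time. No comparison with a smooth solution of \eqref{pde} is made.

The closest dynamic result known to us is due to Bene\v sov\'a, Kampschulte and Kru\v z\'\i k \cite{BKK}, who linearize viscoelastodynamics with a second gradient term under Dirichlet conditions. Models coupling large rotations and small strains have long been used in mechanics \cite{FdV,GMM}, but we know of no derivation of \eqref{form} from weak solutions of \eqref{pde}. Several of our tools are borrowed. The moving frame is Eckart's \cite{Eck}, and the precession $U_h$ is the effect discovered by Bryan \cite{Bry}. We use geometric rigidity \cite{FJM}, and Ball's spatial form of the balance laws \cite{Ball}, which was applied to small strain limits in \cite{MS}. The averaging is in the spirit of \cite{Sch}, and the last step in the proof of Theorem \ref{drift} follows the theory of strong constraining forces \cite{RU,Bor}; see also \cite{DG}.

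In Section \ref{s2} we define weak and approximate solutions and construct the latter. All our theorems apply to both; existence of exact weak solutions is not claimed. Section \ref{s3} contains the a priori estimates, Section \ref{s4} the proof of \eqref{form}, and Section \ref{s5} the three lifespans. Section \ref{s6} deals with times of order $1/h$.

\section{Structural assumptions and weak solutions}\label{s2}

The following assumptions hold throughout. The set $\om\subset\R^3$ is open, bounded and connected, with $C^\infty$ boundary and $\int_\om x\,dx=0$. The fields $f$ and $g$ are $C^\infty$ on $\partial\om$ and $\overline\om$, and $\LL(c)=0$ for every constant $c$. The energy $\W$ is of class $C^3$ on $\{\det F>0\}$ and equals $+\infty$ elsewhere. With $\tau(F):=D\W(F)F^T$, it satisfies, for some $C>0$,
\begin{gather}
\W(RF)=\W(F)\quad\forall R\in SO(3),\qquad \W(I)=0,\label{W1}\\
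\dist^2(F,SO(3))\le C\,\W(F),\qquad |\tau(F)|\le C\,(1+\W(F))\qquad(\det F>0).\label{W2}
\end{gather}
The last condition is taken from \cite{Ball}. The Green--Saint Venant energy of \cite{MPT2} is admissible.

The matrix $\tau(F)$ is symmetric and $\tau(RF)=R\tau(F)R^T$. The tensor $\C=D^2\W(I)$ vanishes on skew-symmetric matrices and is positive definite on symmetric ones. Taylor's formula for small $G$, and \eqref{W2} for the other $G$, give
\begin{equation}\label{tay}
|\tau(I+G)-\C G|\le C\big(|G|^2+\W(I+G)\big).
\end{equation}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\om)$, and $\la u,v\ra=\int_\om\C\nabla u:\nabla v$. Let $\mathcal R$ be the space of fields $c+a\times x$, let $\HH$ be its orthogonal complement in $L^2(\om;\R^3)$, and let $\Pi$ be the orthogonal projection onto $\HH$. By Korn's inequality $\la\cdot,\cdot\ra$ is an equivalent scalar product on $\X:=\HH\cap H^1$. It defines a positive self-adjoint operator $A$ on $\HH$ with compact resolvent. We denote its eigenvalues by $\lambda^2$, its eigenspaces by $N_\lambda$, and the corresponding projections by $P_\lambda$.

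We use elliptic regularity for the linear traction problem \cite[Theorem 4.18]{McL} in this form: if $u\in\X$, $\lambda\ge0$, and $\la u,\cdot\ra-\lambda^2(u,\cdot)$ agrees on $\X$ with a load having smooth densities, then $u\in C^\infty(\overline\om)$.

The inertia tensor $J$, the torque $M_R(v)\in\R^3$ and the \emph{static response} $S(R,a)\in\X$ are defined by
\begin{gather}
c\cdot Ja=(c\times x,a\times x),\qquad a\cdot M_R(v)=\LL(R(a\times v)),\notag\\
\la S(R,a),\varphi\ra=\LL(R\varphi)+(a\times x,a\times\varphi)\qquad\forall\varphi\in\X .\label{S}
\end{gather}
The last term is the centrifugal force. The map $S$ is polynomial, with values in a finite dimensional space of smooth fields.

\begin{definition}\label{sol}
Fix an open ball $D\supset\overline\om$ centered at $0$, and let $\eta\ge0$. Let $y\in L^\infty(0,T;H^1)\cap W^{1,\infty}(0,T;L^2)$, with $\dot y$ weakly continuous in $L^2$ on $[0,T]$. For a field $\psi$ on $[0,T]\times\R^3$ write $\psi\circ y=\psi(t,y(t,x))$ and set
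\begin{gather*}
\mathsf H(t)=\tfrac12\|\dot y\|^2+\int_\om\W(\nabla y)-h\LL(y),\\
\mathcal B_t(\psi)=\big[(\dot y,\psi\circ y)\big]_0^t-\int_0^t\Big\{\big(\dot y,\partial_t(\psi\circ y)\big)-\int_\om\tau(\nabla y):(\nabla\psi)\circ y+h\LL(\psi\circ y)\Big\}.
\end{gather*}
We call $y$ an \emph{$\eta$-solution} of \eqref{pde} on $[0,T]$ if
\begin{itemize}
\item[(a)] $\mathsf H(t)\le\mathsf H(0)+\eta<+\infty$ for a.e. $t$;
\item[(b)] $\mathcal B_t(\psi)=0$ for all $t$ and all time independent $\psi\in\mathcal R$;
\item[(c)] $|\mathcal B_t(\psi)|\le\eta\|\psi\|_{C^1([0,T];C^2)}$ for all $t$ and all $\psi\in C^1([0,T];C^2(\R^3))$ vanishing outside $D$.
\end{itemize}
\end{definition}

Weak solutions of the spatial balance of momentum which obey the energy inequality are $0$-solutions; shocks are allowed. The case $\eta>0$ is included because such solutions exist for all times.

\begin{proposition}\label{exist}
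Let $y(0)$ be the restriction of a smooth orientation preserving diffeomorphism of $\R^3$, let $\dot y(0)\in C^\infty(\overline\om)$, and let both have zero mean. For all $h,T,\eta>0$ there is an $\eta$-solution on $[0,T]$ with these data.
\end{proposition}

\begin{proof}
Let $\nu,\delta\in(0,1)$. By mollifying, and replacing the convolution with a Riemann sum, we find a bounded finite rank operator $\Lambda$ with values in $C_c^\infty(\R^3;\R^3)$ such that $\|\Lambda\psi-\psi\|_{C^1}\le\nu\|\psi\|_{C^2}$ whenever $\psi$ vanishes outside $D$. Let $\mathcal Y\subset C_c^\infty$ be a finite dimensional space containing the range of $\Lambda$ and a fixed field $v(0)$ with $v(0)\circ y(0)=\dot y(0)$. For $v\in\mathcal R\oplus\mathcal Y$ let $v^0$ be its component in $\mathcal Y$. We look for $y(t)\in C^1(\overline\om)$ and $v(t)\in\mathcal R\oplus\mathcal Y$ such that $\dot y=v\circ y$ and
\[
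(\ddot y,\psi\circ y)+\delta\int_{\R^3}\dot v^0\cdot\psi^0=-\int_\om\tau(\nabla y):(\nabla\psi)\circ y+h\LL(\psi\circ y)\qquad\forall\psi\in\mathcal R\oplus\mathcal Y .
\]
Here $\ddot y=(\dot v+(\nabla v)v)\circ y$. While $\det\nabla y>0$ on $\overline\om$, the matrix acting on $\dot v$ is positive definite, so this is a locally Lipschitz differential equation for $(y,v)$.

Constant $\psi$ give $\int_\om y=0$, and $\psi=v$ shows that $\mathsf H+\frac\delta2\int|v^0|^2$ is conserved. By \eqref{W2}, the quantities $\|\dot y\|$, $\|y\|_{H^1}$, $\int\W(\nabla y)$ and $\delta\int|v^0|^2$ are bounded independently of $\nu$ and $\delta$. The rigid part of $v$ does not change distances and $v^0$ is bounded, so $y(t)$ is uniformly bi-Lipschitz on bounded time intervals. The inertia tensor of $y(t)$ is then uniformly positive, and the bound on $\|\dot y\|$ controls the rigid part of $v$. Hence the solution is global.

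Condition (b) holds by construction, and (a) holds for small $\delta$. For $\psi$ of norm one in (c), the energy bounds and \eqref{W2} give $|\mathcal B_t(\psi-\Lambda\psi)|\le C\nu$. Also $\mathcal B_t(\Lambda\psi)=-\delta\int_0^t\!\int\dot v^0\cdot\Lambda\psi$, which is bounded by $C_\nu\sqrt\delta$ after an integration by parts in time. Choose first $\nu$ and then $\delta$.
\end{proof}

We consider initial data
\begin{equation}\label{data}
y_h(0)=R_0^h(x+hu_0^h),\qquad \dot y_h(0)=R_0^h\big(\sqrt h\,\omega_0\times x+hu_1^h\big),
\end{equation}
where $\omega_0\in\R^3$, $R^h_0\to R_0$ in $SO(3)$ and
\begin{equation}\label{data2}
u_0^h\to u_0\ \text{ in }\X,\qquad u_1^h\to u_1\ \text{ in }\HH,\qquad h^{-2}\int_\om\W(I+h\nabla u_0^h)\to\tfrac12\la u_0,u_0\ra .
\end{equation}
A body released from rest in its natural state is the simplest example. For any $(u_0,u_1)\in\X\times\HH$, smooth approximations with $\|u_0^h\|_{C^1}\le h^{-1/4}$ satisfy \eqref{data2}, and Proposition \ref{exist} applies to them for small $h$.

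\section{Preliminary estimates in the moving frame}\label{s3}

We begin with two static facts. The second is a version of the results of \cite{DNP,ADD}.

\begin{lemma}\label{frame}
Let $y\in H^1$ have zero mean and let $R\in SO(3)$ minimize $\|y-Rx\|$. Then $w=R^Ty-x$ belongs to $\X$ and $\|w\|_{H^1}\le C\|\dist(\nabla y,SO(3))\|$. Conversely, if $y=R(x+w)$ with $w\in\HH$ and $\|w\|$ small, then $R$ is the only minimizer, and it is a smooth function of $\int_\om y\otimes x$.
\end{lemma}

\begin{proof}
Stationarity gives $w\in\HH$. The rigidity theorem \cite[Theorem 3.1]{FJM} and Poincar\'e's inequality provide $Q\in SO(3)$ with $\|y-Qx\|_{H^1}\le C\|\dist(\nabla y,SO(3))\|$. Since $\|(R-Q)x\|\le2\|y-Qx\|$, the estimate follows. For the converse, $\int(x+w)\otimes x$ is symmetric and positive definite, so $R$ is the rotation in the polar decomposition of $\int y\otimes x$.
\end{proof}

\begin{lemma}\label{strong}
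Let $h_j\to0_+$, let $u_j\rightharpoonup u$ in $\X$, and set $\W_j=h_j^{-2}\W(I+h_j\nabla u_j)$. Then $\liminf\int_\om\W_j\ge\frac12\la u,u\ra$. If $\int_\om\W_j\to\frac12\la u,u\ra$, then $u_j\to u$ in $H^1$, and the integral of $\W_j$ over $\{|\nabla u_j|>h_j^{-1/4}\}$ tends to $0$.
\end{lemma}

\begin{proof}
Let $\om_j=\{|\nabla u_j|+|\nabla u|\le h_j^{-1/4}\}$. On $\om_j$ we have $\W_j=\mathcal V_0(\E(u_j))+O(h_j^{1/4})$, and $1_{\om_j}\E(u_j)\rightharpoonup\E(u)$ in $L^2$. This proves the inequality. If the energies converge, this convergence is strong and $\int_{\om\setminus\om_j}\W_j\to0$. The function $h_j^{-1}\dist(I+h_j\nabla(u_j-u),SO(3))$ is at most $|\E(u_j-u)|+Ch_j^{1/2}$ on $\om_j$, and at most $C\W_j^{1/2}+|\nabla u|$ elsewhere. So it tends to $0$ in $L^2$, and Lemma \ref{frame} applied to $x+h_j(u_j-u)$ concludes the proof.
\end{proof}

From now on $h$ is small and $y=y_h$ is an $h^3$-solution with data \eqref{data}--\eqref{data2}. Estimates are understood at the times where the energy inequality holds, and constants do not depend on $h$ or $t$. Put $e(t)=\int_\om\W(\nabla y)$. By Definition \ref{sol}(b), $\int_\om y=0$. Since $\mathsf H(0)\le Ch$ and $|\LL(y)|\le C(1+\sqrt e)$, we get
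\begin{equation}\label{crude}
\|\dot y\|^2+e\le Ch .
\end{equation}
Lemma \ref{frame} gives $y=R(x+w)$ with $w\in\X$. The rotation $R$ is $C^1$ in time, because $\int y\otimes x$ is. Define the angular velocity $\omega$ by $\dot R=RW_\omega$, and define $\xi\in\R^3$ and $p\in\HH$ by
\begin{equation}\label{V}
V:=R^T\dot y=\omega\times(x+w)+\dot w=\xi\times x+p .
\end{equation}
We also set
\[
m=\int_\om(x+w)\times V,\qquad \bo=J^{-1}m,\qquad \mu=m\times\bo+hM_R(x),\qquad \eps=h+\|p\|+\sqrt e ,
\]
and define a matrix $K$ by $c\cdot Ka=(c\times x,a\times w)$. It is symmetric because $w\in\HH$. Finally, $\Gamma(a)\varphi:=\Pi(a\times\varphi)$ is a skew-adjoint operator on $\HH$. Note that $\eps(0)\le Ch$.

\begin{lemma}\label{kin}
The angular momentum $m$ is of class $C^1$, and
\begin{gather}
\dot w=p-\Gamma(\omega)w,\qquad \|w\|_{H^1}+\|\dot w\|\le C\eps,\qquad \eps+|\xi|+|\omega|+|m|\le C\sqrt h,\label{k1}\\
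\bo-\xi=J^{-1}K\bo+O(\eps^2),\qquad \bo-\omega=2J^{-1}K\bo+O(\eps^2),\label{k2}\\
\dot m=m\times\omega+hM_R(x+w)=\mu+O(h\eps).\label{k3}
\end{gather}
In particular $\xi$, $\omega$, $\bo$ differ by $O(\sqrt h\,\eps)$, and $\mu$, $\dot m$ are $O(h)$.
\end{lemma}

\begin{proof}
Projecting \eqref{V} onto $\HH$ gives the formula for $\dot w$. Projecting it onto $\mathcal R$, and inserting it in the definition of $m$, gives
\[
J\xi=(J+K)\omega,\qquad m=(J+K)\xi+\int_\om w\times p .
\]
By Lemma \ref{frame}, $\|w\|_{H^1}+|K|\le C\eps$. Together with \eqref{crude} this yields \eqref{k1} and \eqref{k2}. Definition \ref{sol}(b) says that $\frac d{dt}(a\cdot Rm)=h\LL(a\times y)$, which is continuous in time. This is the first equality in \eqref{k3}, and the second follows from \eqref{k2}.
\end{proof}

We split $w$ into a static part and a vibration:
\[
s=h\,S(R,\bo/\sqrt h),\qquad r=w-s .
\]

\begin{lemma}\label{lin}
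Let $\varphi\in C^1([0,t];C^3(\overline\om))$ take values in $\HH$ and have norm at most one. Then
\begin{equation}\label{eqp}
\big[(p,\varphi)\big]_0^t=\int_0^t\big\{(p,\dot\varphi+\Gamma(\omega)\varphi)-\la r,\varphi\ra\big\}+O\Big(\eps(t)^2+\int_0^t\eps^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
Extend $\varphi$ by a bounded linear operator to a field compactly supported in $D$. Use the test field $\psi(t,Y)=R\varphi(t,R^TY)$, whose norm in Definition \ref{sol}(c) is bounded. Then $\psi\circ y=R(\varphi+\rho)$, where $\rho=\varphi(t,x+w)-\varphi(t,x)$ satisfies
\[
\|\rho\|+\|\rho\|_{L^2(\partial\om)}+\|\dot\rho\|\le C\eps .
\]
By frame indifference and \eqref{tay}, the stress term is
\[
\int_\om\tau(I+\nabla w):\nabla\varphi(t,x+w)=\la w,\varphi\ra+O(\eps^2).
\]
Recall that $h\le\eps$. Up to the error allowed in \eqref{eqp}, we obtain
\[
\big[(V,\varphi+\rho)\big]_0^t=\int_0^t\big\{(V,\dot\varphi+\dot\rho+\omega\times(\varphi+\rho))-\la w,\varphi\ra+h\LL(R\varphi)\big\}.
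\]
We check that $\rho$ can be dropped. First, $(V,\omega\times\rho)=O(h\eps)$. In $(V,\rho)$ and $(V,\dot\rho)$ we may replace $V$ by $\bo\times x$, since $\|V-\bo\times x\|\le C\eps$. Then
\[
\big[(\bo\times x,\rho)\big]_0^t-\int_0^t(\bo\times x,\dot\rho)=\int_0^t(\dot{\bo}\times x,\rho)=\int_0^tO(h\eps).
\]
Finally $(V,\varphi)=(p,\varphi)$, $(V,\dot\varphi)=(p,\dot\varphi)$, and
\[
(V,\omega\times\varphi)=(p,\Gamma(\omega)\varphi)+(\bo\times x,\bo\times\varphi)+O(h\eps).
\]
The conclusion follows because $\la s,\varphi\ra=h\LL(R\varphi)+(\bo\times x,\bo\times\varphi)$ by \eqref{S}.
\end{proof}

The next estimate improves the strain bound from $\sqrt h$ to $h$. Define the rigid energy and the vibration energy by
\[
\mathsf H_0=\tfrac12m\cdot J^{-1}m-h\LL(Rx),\qquad
\mathsf H_1=\tfrac12\|p\|^2+e-\la s,w\ra+\tfrac12\la s,s\ra .
\]

\begin{proposition}\label{energy}
For every $T>0$ there is $C_T$ such that, for $t\le T/h$,
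\[
\eps(t)\le C_Th,\qquad \mathsf H_1(t)\le\mathsf H_1(0)+C_T\,(h^{5/2}+h^3t).
\]
\end{proposition}

\begin{proof}
By \eqref{k2}, $\frac12\xi\cdot J\xi=\frac12\bo\cdot J\bo-\bo\cdot K\bo+O(\sqrt h\,\eps^2)$. Since $\|\dot y\|^2=\xi\cdot J\xi+\|p\|^2$ and $\la s,w\ra=h\LL(Rw)+\bo\cdot K\bo$, this gives
\begin{equation}\label{split}
\mathsf H=\big(\mathsf H_0-\tfrac12\la s,s\ra\big)+\mathsf H_1+O(\sqrt h\,\eps^2).
\end{equation}
We show that the first term is almost conserved. Define $s_1\in\X$ by
\[
\la s_1,\varphi\ra=h\LL(R(\bo\times\varphi))+2\big((J^{-1}\mu)\times x,\bo\times\varphi\big)\qquad\forall\varphi\in\X .
\]
This is the value that $\dot s$ would have if $\omega=\bo$ and $\dot m=\mu$. Both $s$ and $s_1$ are polynomial in $(R,m)$, with values in a fixed finite dimensional space of smooth fields. In that space Lemma \ref{kin} gives
\begin{equation}\label{s1}
s=O(h),\qquad s_1=O(h^{3/2}),\qquad \dot s_1=O(h^2),\qquad \dot s-s_1=O(h^{3/2}\eps).
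\end{equation}
Use \eqref{k3}, the identity $\bo\cdot(m\times\omega)=(\bo-\omega)\cdot(m\times\bo)$, and then \eqref{k2}:
\[
\dot{\mathsf H}_0=(\bo-\omega)\cdot\mu+h\LL(R(\bo\times w))=\la s_1,w\ra+O(h\eps^2).
\]
Hence $\frac d{dt}(\mathsf H_0-\frac12\la s,s\ra)=\la r,s_1\ra+O(h\eps^2)$. Lemma \ref{lin}, applied to a multiple of $s_1$, and \eqref{s1} show that
\[
\int_0^t\la r,s_1\ra=O\Big(\sqrt h\,\eps(t)^2+h\int_0^t\eps^2\Big).
\]
The energy inequality and \eqref{split} now yield
\[
\mathsf H_1(t)\le\mathsf H_1(0)+C\sqrt h\,\eps(t)^2+Ch\int_0^t\eps^2 .
\]
Since $|\la s,w\ra|\le Ch\sqrt e$, we have $\eps^2\le C(\mathsf H_1+Ch^2)$, while $\mathsf H_1(0)\le Ch^2$. Gronwall's lemma gives $\eps(t)^2\le Ch^2\exp(Cht)$, and both claims follow.
\end{proof}

\section{Strong convergence of motions without compatibility}\label{s4}

We restore the index $h$ on $R$ and $\omega$, and write $y_h=R_h(x+hu_h)$. Let $U_h(t)$ be the operator which preserves every $N_\lambda$ and solves there
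\begin{equation}\label{U}
\dot U_h=-P_\lambda\Gamma(\omega_h)U_h,\qquad U_h(0)=\mathrm{Id}.
\end{equation}
It is an isometry of both $\HH$ and $\X$, and it is the identity on one-dimensional eigenspaces. Let $\bar r$ be the free vibration
\[
\ddot{\bar r}+A\bar r=0,\qquad \bar r(0)=u_0-S(R_0,\omega_0),\qquad \dot{\bar r}(0)=u_1 .
\]

\begin{theorem}\label{main}
Under the assumptions of Section \ref{s2}, let $hT_h\to0$ and let $y_h$ be $h^3$-solutions on $[0,T_h]$ with data \eqref{data}--\eqref{data2}. Then
\begin{equation}\label{conv}
\esssup_{0\le t\le T_h}\Big(\big\|u_h-S(R_h,\omega_h/\sqrt h)-U_h\bar r\big\|_{H^1}+\big\|\dot u_h-U_h\dot{\bar r}\big\|\Big)\to0 .
\end{equation}
Moreover $(R_h,\omega_h/\sqrt h)$, as a function of $\sigma=\sqrt h\,t$, approaches the solution of Euler's equations
\begin{equation}\label{euler}
R_*'=R_*W_{\omega_*},\qquad J\omega_*'=J\omega_*\times\omega_*+M_{R_*}(x),\qquad (R_*,\omega_*)(0)=(R_0,\omega_0),
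\end{equation}
uniformly for bounded $\sigma\le\sqrt h\,T_h$.
\end{theorem}

\begin{proof}
By Proposition \ref{energy}, $\eps\le Ch$. By Lemma \ref{kin}, $(R,\bo/\sqrt h)$ solves the equations in \eqref{euler} up to errors $O(h)$, and $\bo-\omega=O(h^{3/2})$. This proves the last assertion. We prove \eqref{conv} in two steps.

\emph{Step 1: convergence in each eigenspace.} By \eqref{k1} and \eqref{s1},
\[
\dot r=p-\Gamma(\omega)r-k+O(h^2)\quad\text{in }L^2,\qquad k:=\Gamma(\bo)s+s_1,
\]
where $k=O(h^{3/2})$ and $\dot k=O(h^2)$. Let $\varphi$ and $\chi$ be $\HH$-valued and bounded in $C^1([0,t];C^3)$, with $\varphi$ in the domain of $A$. Testing with $\chi$ and adding \eqref{eqp} gives
\begin{multline}\label{pair}
\big[(p,\varphi)+(r,\chi)\big]_0^t=\int_0^t\big\{(p,\dot\varphi+\Gamma(\omega)\varphi+\chi)+(r,\dot\chi+\Gamma(\omega)\chi-A\varphi)-(k,\chi)\big\}\\
+O(h^2(1+t)).
\end{multline}
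Fix $\lambda$, on which constants may now depend, and put $Q=\mathrm{Id}-P_\lambda$. Let $c(t)\in N_\lambda$ solve $\ddot c=-\lambda^2c$, and set $\varphi_0=U_hc$, $\chi_0=-U_h\dot c$. By \eqref{U},
\begin{equation}\label{res}
\dot\varphi_0+\Gamma(\omega)\varphi_0+\chi_0=Q\Gamma(\omega)\varphi_0,\qquad
\dot\chi_0+\Gamma(\omega)\chi_0-A\varphi_0=Q\Gamma(\omega)\chi_0 .
\end{equation}
The right-hand sides are $O(\sqrt h)$, which is too large on our time interval. To remove them, define $Z=2(A-\lambda^2)^{-1}Q\Gamma(\bo)$ on $N_\lambda$, and
\[
\varphi=\varphi_0+Z\chi_0,\qquad \chi=\chi_0-\big(\lambda^2Z+Q\Gamma(\bo)\big)\varphi_0 .
\]
By elliptic regularity these fields lie in a fixed finite dimensional space of smooth fields. We have $Z=O(\sqrt h)$, while $\dot Z$, $\dot{\bo}$ and $\bo-\omega$ are $O(h)$. Also $\dot\varphi_0=-\chi_0+O(\sqrt h)$ and $\dot\chi_0=\lambda^2\varphi_0+O(\sqrt h)$. Therefore \eqref{res} gives
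\begin{align*}
\dot\varphi+\Gamma(\omega)\varphi+\chi&=Z(\dot\chi_0-\lambda^2\varphi_0)+O(h)=O(h),\\
\dot\chi+\Gamma(\omega)\chi-A\varphi&=\big(2Q\Gamma(\bo)-(A-\lambda^2)Z\big)\chi_0+O(h)=O(h).
\end{align*}
Since $\chi=-\dot\varphi_0+O(\sqrt h)$, an integration by parts gives $\int_0^t(k,\chi)=O(h^{3/2}+h^2t)$. As $p$ and $r$ are $O(h)$, \eqref{pair} becomes
\[
\big[(p,U_hc)-(r,U_h\dot c)\big]_0^t=O(h^{3/2}+h^2t)=o(h).
\]
On the other hand $(\dot{\bar r},c)-(\bar r,\dot c)$ is constant in time, and $h^{-1}(r(0),p(0))\to(\bar r(0),\dot{\bar r}(0))$. Letting $c$ run through a basis of solutions, we conclude that, uniformly on $[0,T_h]$,
\begin{equation}\label{modes}
P_\lambda(r/h-U_h\bar r)\to0,\qquad P_\lambda(p/h-U_h\dot{\bar r})\to0 .
\end{equation}

\emph{Step 2: strong convergence.} Take any $h_j\to0$ and any times $t_j\le T_{h_j}$ at which the preceding estimates hold, and evaluate all fields at $(h_j,t_j)$. The energy of $(U_h\bar r,U_h\dot{\bar r})$ in each $N_\lambda$ is independent of $h$ and $t$, so these pairs lie in a compact subset of $\X\times\HH$. Along a subsequence they converge strongly to some $(r_*,p_*)$, and $s/h\to s_*$. By \eqref{modes} and $\eps\le Ch$,
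\[
u_h\rightharpoonup u_*:=s_*+r_*\ \text{ in }\X,\qquad p/h\rightharpoonup p_*\ \text{ in }\HH .
\]
By \eqref{data2}, $h^{-2}\mathsf H_1(0)$ tends to the energy of $\bar r$, which equals $\frac12\|p_*\|^2+\frac12\la r_*,r_*\ra$. Proposition \ref{energy} gives
\begin{align*}
\limsup h^{-2}\big(\tfrac12\|p\|^2+e\big)&\le\tfrac12\|p_*\|^2+\tfrac12\la r_*,r_*\ra+\la s_*,u_*\ra-\tfrac12\la s_*,s_*\ra\\
&=\tfrac12\|p_*\|^2+\tfrac12\la u_*,u_*\ra .
\end{align*}
Each of the two energies is lower semicontinuous, the second by Lemma \ref{strong}, so each converges. Hence $p/h\to p_*$ in $L^2$ and, by the same lemma, $u_h\to u_*$ in $H^1$. Finally $\dot u_h=p/h+O(\sqrt h)$ and $s/h=S(R_h,\omega_h/\sqrt h)+O(h)$. Since the sequences were arbitrary, \eqref{conv} follows.
\end{proof}

\begin{remark}
Formula \eqref{conv} refers to the actual rotation $R_h$, and it may cover an unbounded number of revolutions. The comparison of $R_h$ with one trajectory of \eqref{euler} is asserted only for $t=O(h^{-1/2})$.
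\end{remark}

\section{Lifespan of the classical theory and the functional \texorpdfstring{$\F$}{F}}\label{s5}

In the rest of the paper we assume that
\begin{equation}\label{rest}
\LL\text{ is equilibrated},\qquad \omega_0=0,\qquad R_0^h=\exp(hW_{\theta_0})\ \text{ for some }\theta_0\in\R^3 .
\end{equation}
Then $v_0=S(I,0)$ minimizes $\mathcal E$, and $v_{\rm lin}=v_0+\bar r$ solves the traction problem of linear elastodynamics with data $(u_0,u_1)$. Recall $B$ from \eqref{B}, and set
\[
b=M_I(v_0),\qquad \PP(R)=\LL(x)-\LL(Rx),\qquad \G(R)=\min_{u\in\X}\big\{\tfrac12\la u,u\ra-\LL(Ru)\big\}.
\]
For a function on $SO(3)$, let $a\cdot\nabla$ denote the derivative at $R$ in the direction $RW_a$. Then $\nabla\PP=-M_R(x)$ and $\nabla\G=-M_R(S(R,0))$.

We use the Euler--Rodrigues formula $R=I+qW_\theta+\frac12W_\theta^2$, where $(q,\theta/2)$ is a unit quaternion. It gives
\begin{equation}\label{rod}
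\sym(R-I)=\tfrac12W_\theta^2,\qquad \PP(R)=\tfrac12\theta\cdot B\theta,\qquad \dot\theta=q\,\omega+\tfrac12\theta\times\omega .
\end{equation}
In particular $\nabla\PP=qB\theta+\frac12B\theta\times\theta$.

\begin{lemma}\label{eff}
Let $\tilde m=m-h\int_0^tM_R(r)$. For $t\le T/h$, with constants depending on $T$,
\begin{gather}
|m-\tilde m|\le Ch^2\Big(1+\int_0^t|\omega|\Big),\qquad \omega=J^{-1}m+O(h|m|+h^2),\label{e1}\\
\dot{\tilde m}=m\times\omega-h\nabla\PP(R)-h^2\nabla\G(R)+O(h|m|^2).\label{e2}
\end{gather}
If $B\ge0$, then also $|m|+|\omega|+\PP(R)\le Ch$.
\end{lemma}

\begin{proof}
For a unit vector $a$, define $\varphi(t)\in\X$ by $\la v,\varphi\ra=a\cdot M_{R(t)}(v)$ for all $v\in\X$. This field is smooth and bounded, and $\dot\varphi=O(|\omega|)$. Lemma \ref{lin} and $\eps\le Ch$ give the first estimate. The second is \eqref{k2}. Equation \eqref{e2} follows from \eqref{k3} and $s=hS(R,0)+O(|m|^2)$. By \eqref{rest} the energy inequality reads
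\begin{equation}\label{low}
\tfrac12\|\dot y\|^2+e+h\PP(R)-h\LL(Rw)\le h^2\big(\tfrac12\|u_1\|^2+\mathcal E(u_0)+o(1)\big).
\end{equation}
If $B\ge0$ then $\PP\ge0$, and the last claim follows.
\end{proof}

The matrix $J^{-1}B$ is self-adjoint for the scalar product $a\cdot Jc$. Let $\pi$ be the projection, orthogonal for this product, onto the eigenspace of its least eigenvalue.

\begin{theorem}\label{life}
Assume the hypotheses of Section \ref{s2} and \eqref{rest}. Fix $T>0$ and define $T_h$ and $\Theta_h$ as follows.
\begin{itemize}
\item[(i)] If $B\ge0$ and $b\perp\ker B$, take any $T_h=o(1/h)$ and $\Theta_h=0$.
\item[(ii)] If $B\ge0$ and $b\not\perp\ker B$, take
\[
T_h=Th^{-3/4},\qquad \Theta_h(t)=h^{3/2}t^2\vartheta,\qquad \vartheta=\tfrac12\pi J^{-1}b\ne0 .
\]
\item[(iii)] If the least eigenvalue of $J^{-1}B$ is $-\kappa^2$ with $\kappa>0$, take
\[
T_h=\frac1{\sqrt h}\Big(\frac{|\log h|}{2\kappa}+T\Big),\qquad \Theta_h(t)=\sqrt h\,e^{\kappa\sqrt h\,t}\vartheta,\qquad \vartheta=\tfrac12\pi\big(\theta_0+\kappa^{-2}J^{-1}b\big).
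\]
\end{itemize}
Let $y_h$ be $h^3$-solutions on $[0,T_h]$ with data \eqref{data}--\eqref{data2}, and let $v_h=(y_h-x)/h$. Then
\begin{equation}\label{gap}
\esssup_{0\le t\le T_h}\big\|\E(v_h(t))-\E(v_{\rm lin}(t))-\tfrac12W^2_{\Theta_h(t)}\big\|\to0 .
\end{equation}
\end{theorem}

\begin{proof}
We claim that, uniformly on $[0,T_h]$,
\begin{equation}\label{claim}
\theta/\sqrt h-\Theta_h\to0,\qquad |\omega|\le Ch .
\end{equation}
Assume this. Since $\Theta_h$ is bounded, $R_h\to I$ and $S(R_h,\omega_h/\sqrt h)\to v_0$. Also $\|U_h-\mathrm{Id}\|\le\int_0^t|\omega|\le ChT_h\to0$. So $u_h-v_{\rm lin}\to0$ in $H^1$ by Theorem \ref{main}, and \eqref{gap} follows from the identity
\[
\E(v_h)=\tfrac12W^2_{\theta/\sqrt h}+\sym(R_h\nabla u_h).
\]

To prove \eqref{claim}, use the time $\sigma=\sqrt h\,t$, and put $n=\tilde m/\sqrt h$ and $X=(\theta,n)$. Let $\iota=1$ in cases (i) and (ii), and $\iota=|\log h|$ in case (iii). Lemma \ref{eff} and \eqref{k1} give $|m-\tilde m|\le Ch^2\iota$. As long as $|\theta|\le1$, with $q>0$, equations \eqref{rod}--\eqref{e2} become
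\begin{equation}\label{ode}
\begin{aligned}
\theta'&=J^{-1}n+O\big((|\theta|+h)|n|+h^{3/2}\iota\big),\\
n'&=-B\theta+hb+O\big(|n|^2+|\theta||B\theta|+h|\theta|+h^2\big),
\end{aligned}
\end{equation}
with $X(0)=(h\theta_0,0)+O(h^{3/2})$. Without the error terms the solution is $hY$, where $Y=(\bar\theta,J\bar\theta')$ and
\[
J\bar\theta''+B\bar\theta=b,\qquad \bar\theta(0)=\theta_0,\qquad\bar\theta'(0)=0 .
\]
Let $\mathcal A(\theta,n)=(J^{-1}n,-B\theta)$. If $B\ge0$, then
\begin{equation}\label{prop}
|e^{\sigma\mathcal A}(\theta,n)|\le C\big(|\theta|+(1+\sigma)|n|\big).
\end{equation}
In each case we assume a bound on $X$, improve it by Duhamel's formula, and conclude by continuity that it holds up to $T_h$.

\emph{Case (i).} Since $b$ lies in the range of $B$, we have $|Y|\le C_0$. While $|X|\le(C_0+1)h$, the two errors in \eqref{ode} are $O(h^{3/2})$ and $O(h^2)$. By \eqref{prop},
\[
|X-hY|\le C\big(h^{3/2}(1+\sigma)+h^2(1+\sigma)^2\big).
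\]
This is less than $h/2$ if $h$ is small and $t\le T_0/h$, for a suitable $T_0>0$. Hence
\begin{equation}\label{small}
|\theta|\le Ch,\qquad |\omega|\le Ch^{3/2}\qquad\text{for }t\le T_0/h,
\end{equation}
as long as the solution is defined. This implies \eqref{claim}.

\emph{Case (ii).} Here $\bar\theta=\sigma^2\vartheta+O(1)$ and $\sigma\le Th^{-1/4}$. Lemma \ref{eff} gives $|\omega|\le Ch$ and $|n|\le C\sqrt h$. While $|\theta|\le(T^2|\vartheta|+1)\sqrt h$, the errors in \eqref{ode} are therefore $O(h)$. The seminorm $(n\cdot J^{-1}n+\theta\cdot B\theta)^{1/2}$ is invariant under $e^{\sigma\mathcal A}$, so
\[
|n|+|B\theta|\le Ch(1+\sigma)\le Ch^{3/4}.
\]
The errors are then in fact $O(h^{5/4})$. By \eqref{prop}, $|X-hY|\le Ch^{5/4}(1+\sigma)^2\le Ch^{3/4}$. This improves the assumed bound and proves \eqref{claim}.

\emph{Case (iii).} Now $\|e^{\sigma\mathcal A}\|\le Ce^{\kappa\sigma}$, $|Y|\le C_0e^{\kappa\sigma}$, and $e^{-\kappa\sigma}\bar\theta(\sigma)\to\vartheta$ as $\sigma\to\infty$. On our interval $he^{\kappa\sigma}\le C\sqrt h$. While $|X|\le(C_0+1)he^{\kappa\sigma}$, the errors are $O(h^2e^{2\kappa\sigma}+h^{3/2}\iota)$, so
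\[
|X-hY|\le Che^{\kappa\sigma}\big(he^{\kappa\sigma}+\sqrt h\,\iota\big)=o(1)\,he^{\kappa\sigma}.
\]
Again the bound improves. It gives $|n|\le C\sqrt h$, hence $|\omega|\le Ch$. Since $\sqrt h\,(\bar\theta-e^{\kappa\sigma}\vartheta)\to0$ uniformly on the interval, \eqref{claim} follows.
\end{proof}

\begin{remark}
Since $|W_\Theta^2|=\sqrt2\,|\Theta|^2$, formula \eqref{gap} proves both the validity of the classical strain before the stated times and its failure at those times. In case (iii) the failure requires $\vartheta\ne0$, which holds for all $\theta_0$ outside a proper affine subspace. Case (i) contains every compatible load. In case (ii) $\Theta_h\in\ker B$, so for $t>0$ the fields $v_0+\frac12W_{\Theta_h}^2x$ are minimizers of $\F$ which do not minimize $\mathcal E$, as found in \cite{MPT1,MPT2}.
\end{remark}

\begin{example}
For uniform compression, $f=-\mathbf n$ and $g=0$, we have $B=-2|\om|I$. This is case (iii), with $\kappa^2=2|\om|/J_{\min}$, where $J_{\min}$ is the least moment of inertia.

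Case (ii) is Signorini's second order incompatibility, whose dynamic interpretation by formal series goes back to \cite{CPG}. For an example, let $\C$ be isotropic with Lam\'e constants $\lambda_0,\mu_0$. Take $v=\phi\,e_1$ with $\phi\in C_c^\infty(\om)$, $f=0$ and $g=-\dv\C\nabla v$. Then $\LL$ vanishes on affine fields, so $B=0$, while
\[
b_3=\la v,e_3\times v\ra=(\lambda_0+\mu_0)\int_\om\partial_1\phi\,\partial_2\phi
\]
is nonzero for suitable $\phi$.
\end{example}

We can also settle, in three dimensions, the question of \cite{MPT2} about critical points of $\F$. By these we mean points where its G\^ateaux differential exists and vanishes.

\begin{proposition}\label{crit}
For an equilibrated load, $\F$ has a critical point if and only if $B\ge0$ or $\det B=0$.
\end{proposition}

\begin{proof}
Write $z_c=\frac12W_c^2x$ and $\F_c(v)=\frac12\la v-z_c,v-z_c\ra-\LL(v)$, so that $\F=\min_c\F_c$. If $v$ is critical and $a$ attains the minimum, then $v$ is critical for $\F_a$. Hence $v=v_0+z_a$ modulo $\mathcal R$. For any $v$ of this form,
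\[
2\F_c(v)-2\F_a(v)=c\cdot Bc-a\cdot Ba+\la z_a-z_c,z_a-z_c\ra ,
\]
and the last term is comparable to $|c-a|^2|c+a|^2$. Minimality at $c=a$ forces $Ba=0$, and also $B\ge0$ if $a=0$.

Conversely, take $a=0$ if $B\ge0$, and otherwise take $a\in\ker B$ with $|a|$ large. In the second case $c\cdot Bc\ge-|B|\min_\pm|c\pm a|^2$, while $|c-a||c+a|\ge|a|\min_\pm|c\pm a|$. In both cases the minimum defining $\F(v_0+z_a)$ is attained only at $\pm a$. By the envelope theorem, $\F$ has at $v_0+z_a$ the same differential as $\F_a=\F_{-a}$, which is zero.
\end{proof}

\section{Behavior at times of order \texorpdfstring{$1/h$}{1/h}}\label{s6}

Let $B\ge0$. By \eqref{rod}, the set $\mathcal M=\{\PP=0\}$ of optimal rotations is the image of a great sphere of unit quaternions. So it is a compact submanifold of $SO(3)$, and $\PP$ is comparable to $\dist^2(\cdot,\mathcal M)$. On $\mathcal M$ the function $\G$ is the linear elastic energy of the rotated load, which is minimized in \cite{MM,MP}.

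\begin{theorem}\label{drift}
Assume the hypotheses of Section \ref{s2}, \eqref{rest} and $B\ge0$. Let $T>0$, and let $y_h$ be $h^3$-solutions on $[0,T/h]$ with data \eqref{data}--\eqref{data2}. Then $R_h(\sigma/h)$ converges, uniformly for $\sigma\in[0,T]$, to the motion on $\mathcal M$ with Lagrangian $\frac12\omega\cdot J\omega-\G(R)$ which starts from $I$ at rest.
\end{theorem}

\begin{proof}
Now let $\sigma=ht$ and $n=\tilde m/h$. By Lemma \ref{eff}, $|n|+\PP(R)/h\le C$ and
\[
R'=RW_{J^{-1}n}+O(h),\qquad n'=n\times J^{-1}n-h^{-1}\nabla\PP-\nabla\G+O(h),\qquad n(0)=O(h).
\]
Since $|\nabla\PP|\le C\sqrt{\PP}\le C\sqrt h$, the quantity $\frac12n\cdot J^{-1}n+\PP/h+\G$ has derivative $O(\sqrt h)$. So it tends uniformly to $\G(I)$.

Along a subsequence, $R$ converges uniformly to a Lipschitz curve $\bar R$ in $\mathcal M$, and $n\overset*\rightharpoonup\bar n$ in $L^\infty$, with $\bar R'=\bar RW_{J^{-1}\bar n}$. We may also suppose that $\frac12(n-\bar n)\cdot J^{-1}(n-\bar n)+\PP/h\overset*\rightharpoonup d\ge0$. Then
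\begin{equation}\label{defect}
\tfrac12\bar n\cdot J^{-1}\bar n+\G(\bar R)+d=\G(I).
\end{equation}
Let $\zeta:SO(3)\to\R^3$ be smooth, with $RW_{\zeta(R)}$ tangent to $\mathcal M$ at the points of $\mathcal M$. The function $\zeta\cdot\nabla\PP$ vanishes on $\mathcal M$ together with its differential, so $|\zeta\cdot\nabla\PP|\le C\PP$. Therefore
\[
(n\cdot\zeta(R))'=\zeta\cdot(n\times J^{-1}n)+n\cdot\big((J^{-1}n)\cdot\nabla\big)\zeta-\zeta\cdot\nabla\G+O(\PP/h+h).
\]
The first two terms are quadratic in $n$. Hence the limit $(\bar R,\bar n)$ satisfies the same identity with an error $O(d)$, and $\bar n\cdot\zeta(\bar R)$ is Lipschitz and vanishes at $0$.

Without the error, these identities are d'Alembert's equations for the motion constrained to $\mathcal M$. Finitely many fields $\zeta$ span all tangent spaces. So $\bar R'$ is Lipschitz, $\bar R'(0)=0$, and $\bar R$ solves Lagrange's equations with an extra force $O(d)$. Differentiating \eqref{defect} gives $|d'|\le Cd$ with $d(0)=0$. Thus $d=0$, and uniqueness for the limit equation gives convergence of the whole family.
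\end{proof}

On the same time scale the vibrations begin to feel the third order elastic constants, even under compatible loads.

\begin{proposition}\label{sharp}
Assume the hypotheses of Section \ref{s2}, \eqref{rest} and $B>0$. Let $\varphi\in N_\lambda$ satisfy
\[
\gamma:=\int_\om D^3\W(I)[\nabla v_0,\nabla\varphi,\nabla\varphi]\ne0,
\]
and take $u_0=v_0+\varphi$, $u_1=0$ in \eqref{data2}. Then, for every $T>0$ and every family of $h^3$-solutions on $[0,T/h]$ with these data, \eqref{conv} fails for $T_h=T/h$.
\end{proposition}

\begin{proof}
Suppose that \eqref{conv} holds. Decreasing $T$, we may use \eqref{small}. Put $c=\cos\lambda t$ and $\bar u=v_0+c\varphi$. Uniformly in time, $u_h-\bar u\to0$ in $H^1$ and $\dot u_h-\dot{\bar u}\to0$ in $L^2$. By \eqref{low} and conservation of energy for $\bar u$, we have $h^{-2}e\le\frac12\la\bar u,\bar u\ra+o(1)$. Lemma \ref{strong}, applied along arbitrary sequences of times, shows that the set $\{|\nabla u_h|>h^{-1/4}\}$ carries energy $o(h^2)$. Using \eqref{tay} on this set and Taylor's formula elsewhere, we get
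\[
\tau(I+h\nabla u_h)=h\,\C\nabla u_h+h^2\big(\tfrac12D^3\W(I)[\nabla\bar u,\nabla\bar u]+(\C\nabla\bar u)\nabla\bar u^T\big)+o(h^2)\quad\text{in }L^1 .
\]
Extend $\varphi$ and $v_0$ to fields in $C_c^\infty(D)$, and let $\Phi=\varphi-h(\nabla\varphi)\bar u$ and $z=x+hu_h$. Since $u_h$ is bounded in $L^4(\om)$ and $L^4(\partial\om)$, we have in $L^2(\om)$
\[
\Phi\circ z=\varphi+o(h),\qquad \partial_t(\Phi\circ z)=o(h),\qquad (\nabla\Phi)\circ z=\nabla\varphi-h\nabla\varphi\nabla\bar u+o(h).
\]
The first relation also holds in $L^2(\partial\om)$, and $\nabla\Phi$ is uniformly bounded. The two terms containing $\C\nabla\bar u$ cancel, and so
\[
\int_\om\tau(\nabla z):(\nabla\Phi)\circ z=h\la u_h,\varphi\ra+\tfrac12h^2N(t)+o(h^2),\qquad N(t):=\int_\om D^3\W(I)[\nabla\bar u,\nabla\bar u,\nabla\varphi].
\]
Let $\alpha=(u_h-v_0,\varphi)$. Then $\la u_h,\varphi\ra=\LL(\varphi)+\lambda^2\alpha$. By \eqref{small}, $\|V\|=O(h)$, $\omega=o(h)$ and $(V,\varphi)=h\dot\alpha+o(h^2)$. Test the balance of momentum with $\psi(t,Y)=c\,R\,\Phi(t,R^TY)$ and divide by $h$. For $t\le T/h$ we obtain
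\[
\big[\dot\alpha c-\alpha\dot c\big]_0^t=\int_0^tc\,\LL((R-I)\varphi)-\frac h2\int_0^tcN+o(1).
\]
The left-hand side is $o(1)$, because $(\alpha,\dot\alpha)=\|\varphi\|^2(c,\dot c)+o(1)$. The first integral is $O(\sqrt h)$, by \eqref{small} and an integration by parts. The periodic function $cN$ has mean $\gamma$. Hence $\gamma ht=o(1)$ uniformly for $t\le T/h$, a contradiction.
\end{proof}

\begin{example}\label{exsharp}
The hypotheses of Proposition \ref{sharp} can be met for every $\om$ and every admissible $\C$. Take the uniform tension $f=\mathbf n$, $g=0$. Then $B>0$ and $E_0=\E(v_0)$ is a nonzero constant matrix. Add to $\W$ the term $\beta\,(E_0:E)|E|^2$, where $E=\frac12(F^TF-I)$, cut off outside a neighborhood of $E=0$. For small $|\beta|$ this preserves \eqref{W1}, \eqref{W2} and $\C$. It changes $\gamma$ by
\[
\beta\int_\om\big(2|E_0|^2|\E(\varphi)|^2+4(E_0:\E(\varphi))^2\big).
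\]
So, for any eigenfunction $\varphi$, we have $\gamma\ne0$ for all small $\beta$ with at most one exception.
\end{example}

\end{document}
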